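# Short Proofs of the Theorems Relating Intra-List Distance and Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

The diversity of a recommendation list is often quantified by its average pairwise distance, the *intra-list distance (ILD)*, or by its minimum pairwise distance, the *dispersion*. Ohsaka and Togashi (SIGIR 2023) proved two theorems connecting these objectives. One states that their *Gaussian ILD* interpolates between the two. The other bounds the ILD of a set chosen for its dispersion.

We give simpler, self-contained proofs of both. For the interpolation theorem, we remove the square root in the kernel distance algebraically, which leaves no error terms to estimate. This also corrects a constant and covers duplicate items. For the comparison theorem, we derive both greedy guarantees from one stronger inequality, proved by averaging over tours.

## 1 Introduction

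A recommender system that is asked for a varied list needs a numerical meaning for "varied." Given distances between items, ILD [9, 12] asks that a typical pair be far apart, whereas dispersion [8] asks this of every pair. The two can favor very different lists, so it is useful to know how they are related.

Ohsaka and Togashi [5] answer this question with two theorems:

1. **Comparison** [5, Theorem 4.2]: maximizing dispersion, exactly or greedily, approximately maximizes ILD.
2. **Interpolation** [5, Theorem 5.1]: Gaussian ILD (GILD), suitably shifted and rescaled, tends to ILD for large bandwidth and to dispersion for small bandwidth.

We regard the second as their main theorem, since it is the one whose proof their introduction announces. We reprove the first as well.

### 1.1 Our Contributions

*The interpolation theorem needs one derivative and one difference of squares* (Section 5). The original proof Taylor-expands the exponential for one limit and the square root for the other. To control the remainders, it introduces two error parameters and the gap between the two smallest distinct distances. Our proof uses none of these devices, and treats a single pair of items through exact identities.

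*The two greedy guarantees in the comparison theorem are the end cases of one inequality* (Section 4). The original proof cites a known approximation result for one guarantee. It obtains the other from a diameter estimate and a separate count of pairs. We prove both at once, without appeal to outside results. The original argument is already short, so the saving here is smaller, but the resulting bound is stronger.

## 2 Related Work

*Diversity Objectives.* The closest work is that of Ohsaka and Togashi [5], to whom GILD and both theorems are due. We know of no other proofs of these theorems. Mironov and Prokhorenkova [4] compare ILD, dispersion, and many other measures axiomatically.

*Greedy Algorithms.* Farthest-point selection was analyzed by Gonzalez [1] for clustering, and by Tamir [10] and Ravi, Rosenkrantz, and Tayi [8] for dispersion. The pigeonhole step in our proof of Theorem 4.1 is the standard argument for its factor $1/2$, which we reproduce in full. Halldórsson, Iwano, Katoh, and Tokuyama [2] analyze greedy selection for objectives defined by shortest trees and tours. The idea of bounding such a structure through a well-separated prefix of the greedy sequence belongs to that line of work. Averaging over tours is folklore. We combine these ideas to bound ILD.

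*Limits of Kernels and Energies.* Phillips and Venkatasubramanian [6] survey the kernel distance, and Phillips, Wang, and Zheng [7] consider its behavior at large bandwidth. The dominance of the largest term in a sum of high powers is classical [3]. Velikonivtsev, Mironov, and Prokhorenkova [11] note the corresponding passage from an inverse-power energy to dispersion. The small-bandwidth limit of GILD is an instance of the same principle, both in [5] and here.

## 3 Preliminaries

*Notations.* The items are $[n]=\{1,\dots,n\}$. The distance $d$ is nonnegative and symmetric, has $d(i,i)=0$, and obeys the triangle inequality. Distinct items may be at distance $0$. For $|S|\ge2$, we write $\operatorname{avg}_S$ for the average over the unordered pairs $\{i,j\}$ of distinct items of $S$.

*Two Diversity Objectives.* Define
$$
\mathsf{ILD}(S)\triangleq\operatorname{avg}_S d(i,j),
\qquad
\mathsf{disp}(S)\triangleq\min_{i\ne j\in S}d(i,j).
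$$
For $2\le k\le n$, let $\mathrm{OPT}_k$ be the largest ILD of a $k$-item set. Let $S_k^*$ be any $k$-item set of largest dispersion, and put $d_k^*\triangleq\mathsf{disp}(S_k^*)$. The diameter is $D\triangleq\max_{i,j}d(i,j)$. We assume $D>0$, so that $0<\mathrm{OPT}_k\le D$.

*Greedy Heuristic.* Start with an arbitrary item, and repeatedly add an unselected item that maximizes the dispersion of the enlarged set. Ties are broken arbitrarily. The first $k$ items selected form the set $G_k$.

## 4 Comparison of ILD and Dispersion

### 4.1 Our Methodology

We use two observations. First, the diameter is itself an optimal dispersion value, namely $D=d_2^*$. A bound in terms of $D$ therefore needs no argument of its own. Second, $k$ times the ILD of a $k$-item set is the average length of a closed tour through it, and every tour that visits well-separated items is long.

### 4.2 Our Results

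The inequalities (2) below are exactly Theorem 4.2 of [5]. The proof appears in Appendix A.

**Theorem 4.1.** *For all $2\le\ell\le k\le n$,*
$$
\mathsf{ILD}(G_k)\ \ge\ \frac{\ell\, d_\ell^*}{2k}. \tag{1}
$$
*Moreover,*
$$
\frac{\mathsf{ILD}(S_k^*)}{\mathrm{OPT}_k}\ge\frac{d_k^*}{D}
\qquad\text{and}\qquad
\frac{\mathsf{ILD}(G_k)}{\mathrm{OPT}_k}\ge\max\left\{\frac{d_k^*}{2D},\ \frac1k\right\}. \tag{2}
$$

***Remark:*** The two greedy guarantees are the cases $\ell=k$ and $\ell=2$ of (1). Intermediate values can give much more. For $k\ge4$, take $k-1$ clusters, with distance $1$ between clusters and distance $\epsilon\le2/k$ within each. Then (2) guarantees a factor of $1/k$, whereas $\ell=k-1$ guarantees $(k-1)/(2k)$.

## 5 Gaussian Intra-List Distance

For a bandwidth $\sigma>0$ and a distance $x\ge0$, the Gaussian kernel and the kernel distance are
$$
K_\sigma(x)\triangleq\exp\left(-\frac{x^2}{2\sigma^2}\right),
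\qquad
g_\sigma(x)\triangleq\sqrt{2-2K_\sigma(x)}.
$$
The objective introduced in [5] is
$$
\mathsf{GILD}_\sigma(S)\triangleq\operatorname{avg}_S\, g_\sigma(d(i,j)).
$$

Theorem 5.1 of [5] is stated in words, and its proof makes it precise as two limits. We state those limits, with one constant corrected and with zero distances allowed. The proof appears in Appendix A.

**Theorem 5.1.** *Let $|S|\ge2$, let $m\triangleq\mathsf{disp}(S)$, and let $p>0$ be the fraction of pairs of $S$ at distance exactly $m$. Then*
$$
\lim_{\sigma\to\infty}\sigma\cdot\mathsf{GILD}_\sigma(S)=\mathsf{ILD}(S), \tag{3}
$$
$$
\lim_{\sigma\to0}\frac{\sqrt2-\mathsf{GILD}_\sigma(S)}{K_\sigma(m)}=
\begin{cases}
p/\sqrt2 & \text{if } m>0,\\
\sqrt2\,p & \text{if } m=0.
\end{cases} \tag{4}
$$

***Remark:*** Taking logarithms in (4) recovers the dispersion itself:
$$
\lim_{\sigma\to0}\ -2\sigma^2\log\bigl(\sqrt2-\mathsf{GILD}_\sigma(S)\bigr)=\mathsf{disp}(S)^2 .
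$$
There are finitely many $k$-item sets. Hence every maximizer of GILD among them maximizes ILD once $\sigma$ is large enough, and maximizes dispersion once $\sigma$ is small enough.

In [5], the limit (4) is given as $p/2$. The discrepancy for $m>0$ comes from a factor $\sqrt2$ dropped in the expansion of the square root, and it does not affect the qualitative conclusion. That expansion does not give the limit when $m=0$, because $K_\sigma(0)=1$ does not tend to zero.

The scale $K_\sigma(m)$ in (4) depends on $S$, as it does in [5]. The next claim, also proved in Appendix A, shows that such dependence cannot be avoided. It is not used in the proof of either theorem.

**Claim 5.2.** *There are no real numbers $\alpha_\sigma,\beta_\sigma$, depending only on $\sigma$, such that $\alpha_\sigma\mathsf{GILD}_\sigma(S)+\beta_\sigma\to\mathsf{disp}(S)$ as $\sigma\to0$ for every input and every $S$.*

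***Remark:*** The wording of the theorem in [5] might suggest a single shift and scale that work for all sets. Claim 5.2 rules out that reading.

## 6 Conclusions

We reproved both theorems of Ohsaka and Togashi at full strength. The interpolation theorem follows from two exact identities for one pair of items. The comparison theorem follows from the pigeonhole principle and an average over tours. We have not determined the best possible constants in the comparison theorem.

## A Omitted Proofs in Sections 4 and 5

**Proof of Theorem 4.1.** Put $r\triangleq d_\ell^*/2$. For (1), we may assume $r>0$.

By the triangle inequality, no item is at distance less than $r$ from two members of $S_\ell^*$. So while fewer than $\ell$ items have been selected, some member of $S_\ell^*$ is at distance at least $r$ from all of them, and in particular is unselected. Adding it would keep all pairwise distances at least $r$, so the greedy choice does too. By induction, $\mathsf{disp}(G_\ell)\ge r$.

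Now visit the items of $G_k$ in a uniformly random order and return to the start. Each of the $k$ steps joins a uniformly random pair, so the expected length of this tour is $k\cdot\mathsf{ILD}(G_k)$. The items of $G_\ell$ cut the tour into $\ell$ arcs, each of length at least $r$ by the triangle inequality. Thus $k\cdot\mathsf{ILD}(G_k)\ge\ell r$, which is (1).

Taking $\ell=k$ and $\ell=2$ gives $\mathsf{ILD}(G_k)\ge\max\{d_k^*/2,\ D/k\}$. Also $\mathsf{ILD}(S_k^*)\ge d_k^*$, since an average is at least the minimum. Dividing by $\mathrm{OPT}_k\le D$ gives (2). ∎

**Proof of Theorem 5.1.** Fix a pair of items of $S$, at distance $x\ge m$.

Put $s\triangleq\sigma^{-2}$. By the definition of the derivative at $s=0$,
$$
\bigl(\sigma g_\sigma(x)\bigr)^2=\frac{2-2e^{-sx^2/2}}{s}\ \longrightarrow\ x^2
\qquad(\sigma\to\infty).
$$
Taking square roots and averaging over the pairs gives (3).

Next, $(\sqrt2-g_\sigma(x))(\sqrt2+g_\sigma(x))=2K_\sigma(x)$, so
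$$
\frac{\sqrt2-g_\sigma(x)}{K_\sigma(m)}
=\frac{2}{\sqrt2+g_\sigma(x)}\cdot\exp\left(-\frac{x^2-m^2}{2\sigma^2}\right).
$$
Let $\sigma\to0$. If $x>m$, the right side tends to $0$, since its first factor is at most $\sqrt2$. If $x=m$, it equals $2/(\sqrt2+g_\sigma(m))$, which tends to $1/\sqrt2$ when $m>0$ and equals $\sqrt2$ when $m=0$. Averaging over the pairs gives (4). ∎

**Proof of Claim 5.2.** Take the points $0,1,3$ on the real line, and put $h_x\triangleq\sqrt2-g_\sigma(x)$. The two-item subsets have dispersion $x$ and GILD equal to $\sqrt2-h_x$, for $x=1,2,3$. If $\alpha_\sigma,\beta_\sigma$ existed, both $\alpha_\sigma(h_1-h_2)$ and $\alpha_\sigma(h_2-h_3)$ would tend to $1$, and hence so would $(h_2-h_3)/(h_1-h_2)$. However, (4) gives $h_x/K_\sigma(x)\to1/\sqrt2$, so $h_2/h_1\to0$ and $h_3/h_1\to0$. The same quotient therefore tends to $0$, a contradiction. ∎

## References

[1] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.

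[2] M. M. Halldórsson, K. Iwano, N. Katoh, and T. Tokuyama. Finding subsets maximizing minimum structures. *SIAM Journal on Discrete Mathematics* 12(3), 1999.

[3] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[4] M. Mironov and L. Prokhorenkova. Measuring diversity: Axioms and challenges. *ICML*, 2025. arXiv:2410.14556.

[5] N. Ohsaka and R. Togashi. A critical reexamination of intra-list distance and dispersion. *SIGIR*, 2023. arXiv:2305.13801.

[6] J. M. Phillips and S. Venkatasubramanian. A gentle introduction to the kernel distance. 2011. arXiv:1103.1625.

[7] J. M. Phillips, B. Wang, and Y. Zheng. Geometric inference on kernel density estimates. *SoCG*, 2015. arXiv:1307.7760.

[8] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research* 42(2), 1994.

[9] B. Smyth and P. McClave. Similarity vs. diversity. *ICCBR*, 2001.

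[10] A. Tamir. Obnoxious facility location on graphs. *SIAM Journal on Discrete Mathematics* 4(4), 1991.

[11] F. Velikonivtsev, M. Mironov, and L. Prokhorenkova. Challenges of generating structurally diverse graphs. *NeurIPS*, 2024. arXiv:2409.18859.

[12] C.-N. Ziegler, S. M. McNee, J. A. Konstan, and G. Lausen. Improving recommendation lists through topic diversification. *WWW*, 2005.
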